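# The Least Detectable Way to Stabilize a Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice must keep the $\gamma$-th moment of an unstable Gaussian AR(1) system with gain $a$ bounded. Willie listens to her control signal through an additive white Gaussian noise channel and tries to decide whether she is active. Given enough samples he succeeds. We ask which stabilizing controller makes him need the most.

We determine the smallest exponent of Willie's total error probability over all causal controllers, including nonlinear and randomized ones, and construct a controller and a test that attain it. The exponent is below $\frac{\gamma}{1+\gamma}\log|a|$ however good Willie's channel is, while the exponent of the best linear time-invariant (LTI) controller grows without bound with his signal-to-noise ratio (SNR). When all moments must be bounded, there is a critical SNR. Below it an LTI controller is optimal. Above it none is, and our optimal controller runs a linear loop that is deliberately *unstable*, relying on resets for stability. For finite $\gamma$, no linear controller is optimal at any SNR.

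## I. Introduction

An unstable system driven by noise cannot be left alone for long. A controller that holds it in place must keep acting, and its actions can be overheard. Stabilizers are usually compared by the energy or the number of bits they use. When someone is listening, they can also be compared by how quickly they reveal their presence.

Amihood and Cohen [1] introduced covert control of linear systems, with a warden, Willie, who observes either the output or the control signal. They showed that stabilization of an unstable system is detectable from the output. For a Willie who observes the control signal in Gaussian noise, they analyzed one stabilizer, the one-bit controller for bounded disturbances. An energy detector identifies it with total error $\delta$ from $O(1/\delta)$ samples.

Alice, however, may choose her controller. Which stabilizer is the hardest to detect? How long must Willie listen in order to catch every stabilizer? Does a better channel always shorten this time substantially?

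### A. Main Contribution

We answer these questions for a scalar system with Gaussian disturbances, in the limit of small error probability. Our main result is a formula for a number $E_\gamma>0$ with the following properties. One test achieves total error at most $e^{-nE_\gamma+o(n)}$ from any $n$ consecutive samples, against every controller that keeps the $\gamma$-th moment bounded. One such controller forces total error at least $e^{-nE_\gamma-o(n)}$ on every test and every window. Hence Willie needs $(1+o(1))\log(1/\delta)/E_\gamma$ samples. We also treat unequal false alarm and miss exponents.

The least detectable controller is not, in general, the one of least energy. Willie's misses come from rare disturbance sequences, and Alice does best by designing for those sequences. She filters her actions, she may leave the loop unstable and reset it when it escapes, and for finite $\gamma$ she stops acting altogether after a sufficiently unlikely run. Willie's matching test is a one-sided sequential test with a quadratic statistic.

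We further show that, when all moments must be bounded, LTI controllers lose their optimality at a single critical SNR. Finally, we show that the output detector of [1] has the optimal exponent.

These are results about exponents. We do not track sub-exponential factors or the size of the moment bound, and Alice has no information constraint.

### B. Related Work

*1) Covertness and detection:* The total error criterion comes from covert communication [3]. The journal version [2] of [1] considers a Willie who observes only the output. Bai, Pasqualetti and Gupta [4] relate the damage done by an attack on a linear system to a Kullback–Leibler measure of its stealth. For finite Markov decision processes with an observed state, error exponents were derived in [5] and a square-root law in [6]. Those works concern deviations from a nominal policy. Here the null hypothesis is silence, and the alternatives are specified only by a stability requirement. We know of no earlier determination of the optimal exponent for this class.

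Our bounds use the exponential tilting of Chernoff [7] and Hoeffding [8]. Testing against adaptive adversaries was studied in [9], with each conditional law restricted to a fixed convex set. Stability is not a restriction of that kind.

*2) Control:* The number of bits needed for moment stability is studied in [10]. The least power needed for LTI stabilization is found in [11], and a colored-noise version in [12]. The use of a Poisson integral at the unstable pole goes back to Freudenberg and Looze [13]. Sahai and Mitter [14] showed that a bounded $\gamma$-th moment forces failures of duration $d$ to have probability $O(|a|^{-\gamma d})$, and the same mechanism produces our dependence on $\gamma$. Claim 3 below is a scalar instance of the exponential-cost dynamic programming of Jacobson [15] and Whittle [16]. Our contribution is to solve the detection game in which these tools meet.

## II. Problem Formulation

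The system is
$$X_t=aX_{t-1}+Z_t-U_t,\qquad X_0=0, \tag{1}$$
where the $Z_t$ are i.i.d. $\mathcal N(0,\rho)$. A *controller* chooses $U_t$ as a measurable function of $X_1,\dots,X_{t-1}$ and a private random seed. In particular, it knows $Z_1,\dots,Z_{t-1}$.

Willie observes a window $W_{k+1},\dots,W_{k+n}$ and tests
$$\mathcal H_0:\ W_t=V_t\qquad\text{against}\qquad \mathcal H_1:\ W_t=U_t+V_t .$$
The $V_t$ are i.i.d. $\mathcal N(0,1)$, and $V$, $Z$ and the seed are independent. Thus $\rho$ is the ratio of the two noise variances, which we call the SNR. Willie may know the controller, but not its seed. His false alarm and miss probabilities are $\alpha$ and $\beta$.

We assume $a>1$. The case $a<-1$ reduces to this one on multiplying every signal by $(-1)^t$.

**Definition 1.** For $0<\gamma<\infty$, a controller is *$\gamma$-stabilizing* if $\sup_t\mathbb E|X_t|^\gamma<\infty$. It is *$\infty$-stabilizing* if this holds for every finite $\gamma$.

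**Definition 2** ([1])**.** Willie achieves *$1-\delta$-detection* if $\alpha+\beta\le\delta$.

A *reset* is the action $U_t=aX_{t-1}$, which gives $X_t=Z_t$. It is the action of the threshold controller of [1].

### A. Preliminaries

Logarithms are natural, and $C$ denotes constants that do not depend on time indices or window lengths. We write $z=e^{i\omega}$ and $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h\,d\omega$. The Poisson kernel at $1/a$ is
$$\Pi(\omega)=\frac{a^2-1}{|a-z|^2},\qquad \langle\Pi\rangle=1 .$$

For $h=\sum_jh_jz^j$, let $T_t(h)=(h_{i-j})_{i,j=1}^t$. If $g$ and $h$ are power series, these matrices are lower triangular and $T_t(g)T_t(h)=T_t(gh)$.

**Lemma 1** ([17])**.** For functions with absolutely summable Fourier coefficients, $\|T_t(h)\|\le\max|h|$ and
$$\tfrac1t\operatorname{tr}\big(T_t(h^{(1)})\cdots T_t(h^{(q)})\big)\longrightarrow\langle h^{(1)}\cdots h^{(q)}\rangle .$$

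By polynomial approximation, the limit extends to continuous functions of symmetric sums of such products. It is unaffected by perturbations of bounded rank and norm.

**Lemma 2** ([18])**.** If $h\not\equiv0$ is analytic in the unit disk and continuous on its closure, then $\langle\Pi\log|h|\rangle\ge\log|h(1/a)|$. Equality holds if $h$ has no zeros in the closed disk, and also for $h=1-z$.

## III. Main Results

We first give matching converse and direct results for general controllers. We then examine the effect of Willie's channel and the performance of linear controllers. All proofs are in Section IV.

Let
$$\Gamma(y)=\frac12\log\frac{1+a^2y}{1+y},\qquad y\ge0 .$$
This function is increasing and strictly concave, and satisfies $\Gamma(y)\le\min\{\log a,\ (a^2-1)y/2\}$.

For parameters $\theta,\mu>0$ and $0<r\le1$, define functions $\psi(\omega),m(\omega)\in(0,1)$ and numbers $\bar m,y$ by
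$$\frac{\psi^2}{1-\psi}=\mu\Pi,\qquad m=\frac{\theta\psi}{1+\theta\psi},\qquad \bar m=e^{\langle\Pi\log m\rangle},\qquad y=\frac{\rho\bar m}{r}. \tag{2}$$
Set
$$F_0=\tfrac12\big\langle\log(1+\theta\psi)+\theta\log(1-\psi)\big\rangle<0,\qquad F=F_0+r\Gamma(y). \tag{3}$$
For finite $\gamma$, let $L=\gamma\log a$ and $G=\min\{F,(1-r)L\}$, with $r$ ranging over $(0,1)$. For $\gamma=\infty$, fix $r=1$ and let $G=F$. Define
$$B_\gamma(A)=\sup_{\theta,\mu,r}\,(G-\theta A),\qquad\qquad E_\gamma=\sup_{\theta,\mu,r}\ \frac{G}{1+\theta}. \tag{4}$$

Fix $A>0$ such that $B=B_\gamma(A)>0$. The first supremum in (4) is then attained (Claim 1). The test and the controller are both built from a maximizer $(\theta,\mu,r)$.

The function $\log m$ is even and real-analytic. Hence $m=|M|^2$, where $M$ has real Taylor coefficients, $M(0)>0$, and $M$ is analytic and zero-free near the closed unit disk. By Lemma 2, $M(1/a)^2=\bar m$. Put
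$$N=\frac{M}{M(1/a)},\qquad R_t=T_t(M)^{\mathsf T}T_t(M),\qquad \Psi_t=\theta^{-1}R_t(I-R_t)^{-1}.$$
Lemma 1, applied to $M$ and $1/M$, places the spectrum of $R_t$ in $[\min m,\max m]$. The spectrum of $\Psi_t$ therefore lies in $[\min\psi,\max\psi]\subset(0,1)$.

**Definition 3** (the test)**.** Let $\mathbf W_t$ be the vector of the first $t$ samples of the window, and let
$$\Lambda_t=\tfrac12\mathbf W_t^{\mathsf T}\Psi_t\mathbf W_t+\tfrac12\log\det(I-\Psi_t).$$
Willie declares $\mathcal H_1$ if $\Lambda_t\ge nA$ for some $t\le n$, or if some sample exceeds $n$ in absolute value.

**Theorem 1.** *Let $0<\gamma\le\infty$, $A>0$ and $B=B_\gamma(A)>0$. Against every $\gamma$-stabilizing controller, the test of Definition 3 has*
$$\alpha\le e^{-nA+o(n)},\qquad \beta\le e^{-nB+o(n)}.$$
*The $o(n)$ terms are uniform in $k$, and depend on the controller only through its moment bounds.*

The proof splits the window at the last time the state is small. Before that time Alice must act or be lucky. After it the state escapes, which stability allows only rarely.

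For the direct result, let
$$p=\frac{1+a^2y}{a(1+y)}\in\Big(\frac1a,\,a\Big),\qquad c_Z=\Gamma(y)-y\Gamma'(y)>0,\qquad f=\frac1{1+c_Z/L}, \tag{5}$$
with $f=1$ if $\gamma=\infty$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density.

**Definition 4** (the episodic controller)**.** Alice draws i.i.d. episode lengths $n\ge0$ with probabilities $q_n\propto e^{-\sqrt n}$. The first episode starts at time $1$, and consecutive episodes are separated by one reset step.

In an episode of length $n$, number the steps $1,\dots,n$ and write $X_0$ for the preceding state. Let $\ell=\min\{n,\lceil fn+n^{2/3}\rceil\}$ and
$$\tilde X_0=X_0,\qquad \tilde X_j=p\tilde X_{j-1}+Z_j,\qquad J=\sum_{j=1}^{\ell}\log\frac{\varphi_{\rho/(ap)}(\tilde X_j-\tilde X_{j-1}/a)}{\varphi_\rho(Z_j)} .$$
At step $j$ Alice acts as follows.

1. *Linear step.* If $j\le\ell$ and $\max_{i<j}|\tilde X_i|\le n$, she applies the $j$-th entry of $T_\ell(1/N)\tilde U$, where $\tilde U_i=(a-p)\tilde X_{i-1}$.
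2. *Silent step.* If $j>\ell$, $\max_{i\le\ell}|\tilde X_i|\le n$ and $J\ge(n-\ell)L$, she applies $U_j=0$.
3. Otherwise she resets.

The number $p$ is the pole of Alice's linear loop, and it may exceed $1$. The statistic $J$ measures how lucky she has been.

**Theorem 2.** *Under the assumptions of Theorem 1, the episodic controller is $\gamma$-stabilizing. Against it, uniformly over $k$ and over all tests,*
$$e^{nA}\alpha+e^{nB}\beta\ \ge\ e^{-o(n)} .$$

**Corollary 1.** *For $0<\gamma\le\infty$, we have $E_\gamma>0$ and $B_\gamma(E_\gamma)=E_\gamma$. Hence $E_\gamma$ is the smallest exponent of $\alpha+\beta$ to which a $\gamma$-stabilizing controller can hold Willie. As $\delta\to0$,*
$$n=(1+o(1))\,\frac{\log(1/\delta)}{E_\gamma}$$
*samples suffice for $1-\delta$-detection of every such controller, and are necessary for the episodic controller.*

### A. The effect of Willie's channel

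Write $\gamma_*=\gamma/(1+\gamma)$, with $\gamma_*=1$ if $\gamma=\infty$.

**Theorem 3.** *For $0<\gamma\le\infty$, the exponent $E_\gamma$ is strictly increasing in $\rho$, and*
$$E_\gamma=(1+O(\rho))\,\frac{a^2(a^2-1)}{16}\,\rho^2\quad(\rho\to0),\qquad\qquad E_\gamma\uparrow\gamma_*\log a\quad(\rho\to\infty).$$

For comparison, the minimum-energy controller $U_t=(a-1/a)X_{t-1}$ has spectrum $x=\rho(a^2-1)\Pi$. Its Gaussian Chernoff exponent is
$$\max_{0\le\lambda\le1}\tfrac12\langle\log(1+\lambda x)-\lambda\log(1+x)\rangle\sim(a^4-1)\rho^2/16\qquad(\rho\to0).$$
This exceeds the optimum by the factor $1+a^{-2}$, which is nearly $2$ for a weakly unstable system.

The limit $\gamma_*\log a$ remains the optimal exponent even when Willie sees everything.

**Theorem 4.** *Suppose Willie observes $(X_t,U_t)_{t\le n}$ without noise, with $U\equiv0$ under $\mathcal H_0$. For $0<\gamma\le\infty$, his best test has $\alpha+\beta\le a^{-\gamma_*n+o(n)}$ against every $\gamma$-stabilizing controller. Against some $\gamma$-stabilizing controller, every test has $\alpha+\beta\ge a^{-\gamma_*n-o(n)}$.*

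The first assertion is essentially [1, Theorem 1], whose test uses $X_n$ alone. The second shows that the exponent of that test cannot be improved.

### B. Results under linear controllers

By an *LTI controller* we mean $U_t=\sum_{j=1}^{t-1}K_jZ_{t-j}$, where $K(z)=\sum_{j\ge1}K_jz^j$ has absolutely summable coefficients and $K(1/a)=1$. The last condition is exactly what stability requires, since the state is $Z$ filtered by $(1-K)/(1-az)$. The class contains every finite-dimensional, internally stabilizing LTI feedback. Let
$$e(K)=\liminf_{n\to\infty}-\tfrac1n\log\min_{\text{tests}}(\alpha+\beta)\qquad\text{for the window with }k=0.$$

**Theorem 5.** *For $\gamma=\infty$ and $A=E_\infty$, the maximizer in (4) is unique. Its pole $p$ increases continuously and strictly from $1/a$ to $a$ as $\rho$ goes from $0$ to $\infty$. Let $\rho_c$ be the SNR at which $p=1$.*

1. *If $\rho<\rho_c$, the LTI controller $K_*(z)=\dfrac{(a-p)z}{(1-pz)N(z)}$ has $e(K_*)=E_\infty$.*
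2. *If $\rho>\rho_c$, then $\inf_Ke(K)>E_\infty$. Moreover, as $\rho\to\infty$,*
$$\inf_Ke(K)\ge\Big(\frac{a-1}{2(a+1)}-o(1)\Big)\log\rho .$$
3. *Let $\gamma<\infty$. At every SNR, Willie achieves exponent at least $E_\infty>E_\gamma$ against any $\gamma$-stabilizing controller that makes every $X_t$ Gaussian. This includes time-varying linear controllers.*

Thus, as Willie's channel improves, the exponent of the best LTI controller exceeds the optimum by an unbounded factor.

## IV. Proofs

### A. The optimal parameters

In addition to (2), (3) and (5), define
$$S=2ry\Gamma'(y),\qquad w=\frac1{1-\psi},\qquad u=\frac{S\,\Pi}{m},$$
$$c_0=\tfrac12\langle w-1-\log w\rangle,\qquad c_V=\tfrac12\langle m^2u-m-\log(1-m)\rangle .$$

**Claim 1.** *If $A>0$ and $B=B_\gamma(A)>0$, the supremum defining $B$ is attained. At every maximizer, $F=\theta A+B$, and $F=(1-r)L$ if $\gamma<\infty$. Moreover,*
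$$S=\theta(1+\theta)\mu,\qquad (1-m)^2u+1-m=w, \tag{6}$$
$$A=fc_0,\qquad B=f(c_Z+c_V). \tag{7}$$

*Proof.* Consider the parameters with $G-\theta A\ge B/2$.

- Since $G\le\log a$, the parameter $\theta$ is bounded above.
- Since $G\le(a^2-1)\rho\bar m/2\le C\theta\min\{1,\sqrt\mu\}$, both $\theta$ and $\mu$ are bounded away from $0$.
- Since $F_0\to-\infty$ as $\mu\to\infty$, uniformly for such $\theta$, the parameter $\mu$ is bounded above.
- For finite $\gamma$, the bound $G\le\min\{r\log a,(1-r)L\}$ keeps $r$ away from $0$ and $1$.

Hence an interior maximizer exists.

Let $\gamma<\infty$. We have $\partial_rF=c_Z>0$, while $(1-r)L$ decreases in $r$, so $F=(1-r)L$ at a maximizer. Near the maximizer, this equation defines a function $r(\theta,\mu)$ with gradient $-(\partial_\theta F,\partial_\mu F)/(c_Z+L)$. Stationarity of $(1-r)L-\theta A$ gives
$$\partial_\mu F=0,\qquad A=f\,\partial_\theta F .$$
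For $\gamma=\infty$ these equations hold directly, with $f=1$.

Differentiating (3) and using (2),
$$\partial_\mu F=\frac{S-\theta(1+\theta)\mu}{2}\left\langle\frac{\Pi\,\partial_\mu\psi}{\psi(1+\theta\psi)}\right\rangle .$$
Since $\partial_\mu\psi>0$, the first identity in (6) follows. It gives
$$mu=\frac{\theta(1+\theta)\psi^2}{1-\psi}. \tag{8}$$
Together with $1-m=1/(1+\theta\psi)$, this yields the second identity in (6). It also yields
$$\partial_\theta F=\frac12\left\langle\frac{\psi+mu/\theta}{1+\theta\psi}+\log(1-\psi)\right\rangle=\frac12\left\langle\frac{\psi}{1-\psi}+\log(1-\psi)\right\rangle=c_0 ,$$
so $A=fc_0$.

Multiplying the second identity in (6) by $m/(1-m)=\theta\psi$ gives $mu=m^2u-m+\theta(w-1)$. Also,
$$r\Gamma(y)=rc_Z+\tfrac12\langle mu\rangle,\qquad F_0=-\tfrac12\langle\log(1-m)+\theta\log w\rangle .$$
Adding these, $F=rc_Z+c_V+\theta c_0$. Therefore
$$c_Z+c_V+\theta c_0=F+(1-r)c_Z=F/f,$$
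and $f(c_Z+c_V)=F-\theta A=B$. ∎

### B. Proof of Theorem 1

The first supporting claim removes the frequency weighting by a causal change of variables.

**Claim 2.** *Let $X$ follow the recursion in (1) from an arbitrary $X_0$, and let $U=(U_1,\dots,U_t)$. Put $\tilde U=T_t(N)U$, $\tilde X_0=X_0$ and $\tilde X_j=a\tilde X_{j-1}+Z_j-\tilde U_j$. Then*
$$U^{\mathsf T}R_tU=\bar m\|\tilde U\|^2,\qquad |X_j-\tilde X_j|\le C\max_{i\le j}|U_i|,\qquad |U_j|\le C\max_{i\le j}|\tilde U_i| .$$

*Proof.* The first identity follows from $M=\sqrt{\bar m}\,N$. Subtracting the two recursions gives
$$X-\tilde X=T_t\Big(\frac{N-1}{1-az}\Big)U .$$
Because $N(1/a)=1$, the function $(N-1)/(1-az)$ is analytic near the closed disk. Its coefficients are therefore absolutely summable, and so are those of $1/N$. ∎

The second claim bounds Alice's chance of keeping the state small with little effort.

**Claim 3.** *Let $\tilde X_j=a\tilde X_{j-1}+Z_j-\tilde U_j$, where $\tilde X_0$ and $\tilde U_j$ are determined by the history before time $j$, and $Z_j\sim\mathcal N(0,\rho)$ is independent of that history. For $y>0$, $D\ge2$ and $t\ge0$,*
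$$\mathbb E\Big[\exp\Big(-\frac y{2\rho}\sum_{j=1}^t\tilde U_j^2\Big)\mathbf 1\{|\tilde X_t|\le D\}\Big]\le D^{C}e^{-t\Gamma(y)},$$
*where $C$ depends only on $a$, $\rho$ and $y$.*

*Proof.* Let $\kappa=(a^2-1)y/(1+y)$, so that $1+\kappa=e^{2\Gamma(y)}$. Define $\kappa_j$ by $1/\kappa_j=1/\kappa+D^2a^{-2(t-j)}$. Then
$$\frac{a^2}{\kappa_{j-1}}=\frac1y+1+\frac1{\kappa_j}.$$
For real $b$,
$$\mathbb E\,e^{-\kappa_j(b+Z_j)^2/2\rho}=(1+\kappa_j)^{-1/2}\exp\Big(-\frac{b^2}{2\rho(1+1/\kappa_j)}\Big).$$
For real $x$ and $v$, the Cauchy–Schwarz inequality gives
$$yv^2+\frac{(ax-v)^2}{1+1/\kappa_j}\ \ge\ \frac{a^2x^2}{1/y+1+1/\kappa_j}=\kappa_{j-1}x^2 .$$
Conditioning successively for $j=t,\dots,1$, we obtain
$$\mathbb E\exp\Big(-\frac{y\sum_j\tilde U_j^2+\kappa_t\tilde X_t^2}{2\rho}\Big)\le\prod_{j=1}^t(1+\kappa_j)^{-1/2}.$$
On $\{|\tilde X_t|\le D\}$ we have $\kappa_t\tilde X_t^2\le1$. Finally,
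$$\frac{1+\kappa}{1+\kappa_j}\le\min\{1+\kappa,\ 1+\kappa D^2a^{-2(t-j)}\}.$$
Use the first bound when $t-j<\log_aD$, and the second otherwise. The product of these ratios is at most $(1+\kappa)^{1+\log_aD}e^{\kappa/(1-a^{-2})}\le D^C$. ∎

*Proof of Theorem 1.* Relabel the window as $1,\dots,n$. Under $\mathcal H_0$ we have $\mathbb Ee^{\Lambda_t}=1$, so
$$\alpha\le ne^{-nA}+2ne^{-n^2/2}.$$

Now assume $\mathcal H_1$, and first let $\gamma<\infty$. Let $\mathcal M$ be the event of a miss, and let
$$\mathcal G=\{|U_j|\le2n\text{ and }|Z_j|\le n\text{ for }1\le j\le n\}.$$
On $\mathcal M\setminus\mathcal G$, some $|V_j|$ or $|Z_j|$ exceeds $n$. This has probability $e^{-\Omega(n^2)}$.

Put $d=3n/(a-1)$. On $\mathcal G$,
$$|X_j|-d\ge a(|X_{j-1}|-d).$$
Let $\tau$ be the last index in $\{1,\dots,n\}$ with $|X_\tau|\le d+1$, or $\tau=0$ if there is none. Let $\mathcal A_t=\mathcal G\cap\{\tau=t\}$. On $\mathcal A_t$ with $t<n$, we have $|X_n|\ge a^{n-t-1}$. Markov's inequality therefore gives
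$$\mathbb P(\mathcal A_t)\le Ce^{-(n-t)L},\qquad 0\le t\le n. \tag{9}$$
Since $L\ge B$, this bound suffices for $t=0$.

Let $t\ge1$ and $U=(U_1,\dots,U_t)$. We have $\mathbf 1_{\mathcal M}\le e^{\theta(nA-\Lambda_t)}$, and $V$ is independent of $(U,\mathbf 1_{\mathcal A_t})$. Integrating over $V$, and using $\theta\Psi_t(I+\theta\Psi_t)^{-1}=R_t$,
$$\mathbb P(\mathcal M\cap\mathcal A_t)\le\frac{e^{\theta nA}\ \mathbb E\big[e^{-U^{\mathsf T}R_tU/2}\,\mathbf 1_{\mathcal A_t}\big]}{\det(I-\Psi_t)^{\theta/2}\det(I+\theta\Psi_t)^{1/2}} . \tag{10}$$
By Lemma 1, the denominator is $e^{tF_0+o(n)}$, uniformly in $t\le n$.

By Claim 2, $|\tilde X_t|\le Cn$ on $\mathcal A_t$. Apply Hölder's inequality, then Claim 3 with $y/\rho=\bar m/r$, and then (9). The expectation in (10) is at most
$$\Big(\mathbb E\big[e^{-\bar m\|\tilde U\|^2/2r}\,\mathbf 1\{|\tilde X_t|\le Cn\}\big]\Big)^r\,\mathbb P(\mathcal A_t)^{1-r}\le e^{-tr\Gamma(y)-(n-t)(1-r)L+O(\log n)} .$$
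Consequently,
$$\mathbb P(\mathcal M\cap\mathcal A_t)\le\exp\big(\theta nA-tF-(n-t)(1-r)L+o(n)\big). \tag{11}$$
By Claim 1, the right side is $e^{-nB+o(n)}$. Summing over $t$ proves the theorem for finite $\gamma$.

For $\gamma=\infty$, note that the test does not involve $r$. Hence (11) holds with any $r'<1$ in place of $r$, and any finite moment $\gamma'$ in place of $\gamma$. Taking $\gamma'$ large gives miss exponent at least $F(\theta,\mu,r')-\theta A$. Now let $r'\to1$. ∎

### C. Proof of Theorem 2

The state preceding an episode is $0$ for the first episode, and $\mathcal N(0,\rho)$ for the others. All estimates below hold in both cases.

**Claim 4.** *The episodic controller is $\gamma$-stabilizing. There is $c>0$ such that, for all $k\ge0$ and $n\ge1$, the times $k+1,\dots,k+n$ form one episode with probability at least $cq_n$.*

*Proof.* Consider step $j$ of an episode of length $n$.

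- After a reset, $X_j=Z_j$.
- After a linear step, $|X_j|\le Cn+|Z_j|$. Indeed, up to that step the sequence $\tilde X$ of Definition 4 coincides with that of Claim 2.
- After a silent step, $|X_j|\le a^{n-\ell}\big(Cn+\sum_{i=\ell+1}^n|Z_i|\big)$.

Since $e^J$ is a product of conditional likelihood ratios, $\mathbb Ee^J=1$. Silent steps therefore occur with probability at most $e^{-(n-\ell)L}=a^{-\gamma(n-\ell)}$, on an event independent of $Z_{\ell+1},\dots,Z_n$. It follows that $\mathbb E|X_j|^\gamma\le Cn^C$. For $\gamma=\infty$ there are no silent steps, and such a bound holds for every moment.

Summing over the length of the episode containing time $t$, and over the position of $t$ in it,
$$\mathbb E|X_t|^\gamma\le\mathbb E|Z_1|^\gamma+\sum_nnq_n\,Cn^C<\infty .$$

The starting times of the episodes form a renewal process. Its increments have finite mean and equal $1$ with probability $q_0>0$. The probability of a start at time $k+1$ is thus positive for each $k$, and has a positive limit by the renewal theorem [19]. Its infimum is the required $c$. ∎

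Fix $n$, and consider the variables $(X_0,Z_1,\dots,Z_\ell,W_1,\dots,W_n)$. Let $\mathbb P'$ be their law when Alice takes $\ell$ linear steps and then $n-\ell$ silent steps unconditionally. This law agrees with that of a true episode on the event
$$\mathcal E=\Big\{\max_{i\le\ell}|\tilde X_i|\le n,\ \ J\ge(n-\ell)L\Big\},$$
where the second condition is omitted if $\ell=n$.

We define a second law $\mathbb Q$, which describes how Willie's errors occur. Write $R=R_\ell$.

- The state $X_0$ keeps its law.
- We set $\tilde X_j=\tilde X_{j-1}/a+\sqrt{\rho/(ap)}\,\zeta_j$, with the $\zeta_j$ i.i.d. standard Gaussian, and $Z_j=\tilde X_j-p\tilde X_{j-1}$.
- The vector $U\in\mathbb R^\ell$ is given by the linear steps.
- Given these variables, $\mathbf W_\ell\sim\mathcal N((I-R)U,\ I-R)$. The remaining samples are independent standard Gaussians.

Then $\log(d\mathbb Q/d\mathbb P')=J+J_V$, where $J_V$ is the log-likelihood ratio of $\mathcal N((I-R)U,I-R)$ to $\mathcal N(U,I)$. Let $J_0$ be the log-likelihood ratio of the $\mathbb Q$-law of the window to its law under $\mathcal H_0$.

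**Claim 5.** *Under $\mathbb Q$, we have $J_0/n\to A$ and $(J+J_V)/n\to B$ in probability, and $\mathbb Q(\mathcal E)\to1$.*

*Proof.* Under $\mathbb Q$, the vectors $\tilde X$, $Z$, $U$ and $\mathbf W_\ell$ are linear images, of bounded operator norm, of at most $2\ell+1$ independent standard Gaussians. In particular, $U=T_\ell(H)\zeta+X_0v$ with $\|v\|\le C$, where
$$H(z)=\sqrt{\frac\rho{ap}}\ \frac{(a-p)z}{(1-z/a)N(z)} .$$
Substituting (5),
$$|H|^2=\frac{(a^2-1)\rho\bar m}{(1+y)(1+a^2y)}\,\frac{\Pi}{m}=u .$$
So the covariance $\Sigma_U$ of $U$ is $T_\ell(H)T_\ell(H)^{\mathsf T}$ plus a bounded term of rank at most one. The covariance of $\mathbf W_\ell$ is
$$\Sigma_W=(I-R)\Sigma_U(I-R)+I-R .$$
Its spectrum lies in a fixed compact subset of $(0,\infty)$, and by (6) its symbol is $w$. Lemma 1 gives
$$\mathbb E_{\mathbb Q}J_0=\tfrac12\big(\operatorname{tr}\Sigma_W-\ell-\log\det\Sigma_W\big)=\ell c_0+o(n),$$
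$$\mathbb E_{\mathbb Q}J_V=\tfrac12\big(\operatorname{tr}(R\Sigma_UR)-\operatorname{tr}R-\log\det(I-R)\big)=\ell c_V+o(n).$$

Next, $\mathbb E_{\mathbb Q}\tilde X_j^2$ converges geometrically to $\rho a/(p(a^2-1))$. With $\kappa=ap-1=(a^2-1)y/(1+y)$, the mean of the $j$-th term of $J$ therefore converges geometrically to
$$\frac12\Big[\log(1+\kappa)-\frac\kappa{1+\kappa}+\frac{\kappa^2}{(1+\kappa)(a^2-1)}\Big]=\Gamma(y)-y\Gamma'(y)=c_Z .$$
Thus $\mathbb E_{\mathbb Q}J=\ell c_Z+O(1)$.

Each of $J$, $J_V$ and $J_0$ is a constant plus a quadratic form of bounded operator norm in the underlying Gaussians. Each therefore has variance $O(n)$. Since $\ell/n\to f$, the two limits follow from (7).

It remains to treat $\mathcal E$. The $\tilde X_i$ have bounded variances, so $\max_{i\le\ell}|\tilde X_i|\le n$ with probability tending to $1$. If $\ell<n$, then $(1-f)L=fc_Z$ gives
$$\ell c_Z-(n-\ell)L=(\ell-fn)(c_Z+L)\ge n^{2/3}(c_Z+L).$$
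Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 2.* By Claim 5, there are $\eta_n\to0$ such that the event
$$\mathcal E'=\mathcal E\cap\{J_0\le n(A+\eta_n)\}\cap\{J+J_V\le n(B+\eta_n)\}$$
has $\mathbb Q(\mathcal E')\to1$. Let $\chi\in[0,1]$ be the probability that a given test declares $\mathcal H_1$, as a function of the window. Then
$$\alpha=\mathbb E_{\mathbb Q}[\chi e^{-J_0}]\ge e^{-n(A+\eta_n)}\,\mathbb E_{\mathbb Q}[\chi\mathbf 1_{\mathcal E'}].$$
By Claim 4,
$$\beta\ge cq_n\,\mathbb E_{\mathbb P'}[(1-\chi)\mathbf 1_{\mathcal E}]\ge cq_n\,e^{-n(B+\eta_n)}\,\mathbb E_{\mathbb Q}[(1-\chi)\mathbf 1_{\mathcal E'}].$$
Hence
$$e^{nA}\alpha+e^{nB}\beta\ge cq_ne^{-n\eta_n}\mathbb Q(\mathcal E')=e^{-o(n)}.\qquad∎$$

### D. Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Fix $\theta$ and $r$, and let $\mu\to0$. Then $F_0=O(\mu)$, while $r\Gamma(y)$ is of order $\sqrt\mu$. Hence $E_\gamma>0$.

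By definition, $G-\theta E_\gamma\le E_\gamma$ for all parameters. Along a sequence approaching the second supremum in (4), $\theta$ stays bounded because $G\le\log a$. So $G-\theta E_\gamma\to E_\gamma$ along it, and $B_\gamma(E_\gamma)=E_\gamma$. At $A=E_\gamma$ the two suprema in (4) therefore have the same maximizers. The remaining assertions follow from Theorems 1 and 2 with $A=B=E_\gamma$. ∎

*Proof of Theorem 3.* At a maximizer, increasing $\rho$ strictly increases $F$. For finite $\gamma$, also decreasing $r$ slightly makes both terms of $G$ strictly larger than they were. So $E_\gamma$ is strictly increasing.

We always have
$$G\le\min\{r,(1-r)\gamma\}\log a\le\gamma_*\log a,$$
where the second term of the minimum is absent for $\gamma=\infty$. For the matching limit, take $r=\gamma_*$ and $\mu=1$, let $\rho\to\infty$, and then let $\theta\to0$.

Now let $\rho\to0$, and put $b=a\sqrt{a^2-1}$. Lemma 2 gives $e^{\langle\Pi\log\Pi\rangle}=a^2/(a^2-1)$. Since $m\le\theta\psi\le\theta\sqrt{\mu\Pi}$,
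$$S\le2r\Gamma(y)\le(a^2-1)\rho\bar m\le b\rho\theta\sqrt\mu .$$
At a maximizer, (6) then gives $(1+\theta)\sqrt\mu\le b\rho$. So $\psi$ and $\theta\psi$ are $O(\rho)$, and
$$F_0=-(1+O(\rho))\,\theta(1+\theta)\mu/4 .$$
Maximizing the resulting quadratic bound on $F$ over $\sqrt\mu$,
$$E_\gamma=\frac F{1+\theta}\le(1+O(\rho))\frac{\theta\,b^2\rho^2}{4(1+\theta)^2}\le(1+O(\rho))\frac{b^2\rho^2}{16}.$$
For the reverse inequality, take $\theta=1$, $\sqrt\mu=b\rho/2$ and any fixed admissible $r$. For small $\rho$ this gives $G=F=(1+O(\rho))b^2\rho^2/8$. ∎

### E. Proof of Theorem 4

For finite $\gamma$, Willie follows [1] and declares $\mathcal H_1$ when $|X_n|\le D$, with $D=a^{n/(1+\gamma)}$. Under $\mathcal H_0$, the state $X_n$ is Gaussian with standard deviation of order $a^n$, so $\alpha\le CDa^{-n}$. Markov's inequality gives $\beta\le CD^{-\gamma}$. Both bounds equal $Ca^{-\gamma_*n}$. For $\gamma=\infty$, use arbitrarily large finite moments.

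For the second assertion, keep the episode lengths and the separating resets of Definition 4, but change the rule inside an episode of length $n$. Let $\ell=\lceil\gamma_*n\rceil$. Alice is silent unless $|X_i|>n$ for some $i\le\ell$. If that happens, she resets at all later steps of the episode.

Let $\mathcal E$ be the event that the uncontrolled state satisfies $\max_{i\le\ell}|X_i|\le n$. Then $\mathbb P(\mathcal E)\le Cna^{-\ell}$. For finite $\gamma$ we have $\gamma(n-\ell)\le\ell$, and for $\gamma=\infty$ we have $\ell=n$. The moment estimates of Claim 4 thus apply, and the controller is $\gamma$-stabilizing.

In the first episode, the uncontrolled state has $\mathbb P(|X_\ell|\le1)\ge a^{-\ell}/C$. Suppose that $|X_\ell|\le1$ and $\max_{j\le\ell}|Z_j|\le n^{2/3}$. Running the recursion backwards gives $|X_j|\le1+n^{2/3}/(a-1)\le n$ for all $j\le\ell$, once $n$ is large. The condition on $Z$ fails with probability $e^{-\Omega(n^{4/3})}$. Hence $\mathbb P(\mathcal E)\ge a^{-\ell}/C$ for large $n$.

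Drive both hypotheses with the same disturbances. If the first episode has length $n$ and $\mathcal E$ occurs, Willie's observations coincide under the two. Therefore
$$\alpha+\beta\ge q_n\mathbb P(\mathcal E)\ge a^{-\gamma_*n-o(n)}.\qquad∎$$

### F. Proof of Theorem 5

Until the last paragraph, $\gamma=\infty$ and $r=f=1$. At a maximizer, (7) reads
$$E_\infty=c_0=c_Z+c_V. \tag{12}$$

**Claim 6.** *The maximizer is unique, and $\rho\mapsto y$ is a continuous increasing bijection of $(0,\infty)$.*

*Proof.* The quantity $c_0$ is a strictly increasing function of $\mu$ alone. So (12) determines $\mu$, and $\mu$ increases strictly with $\rho$ by Theorem 3.

For this $\mu$, the parameter $\theta$ maximizes $F-\theta E_\infty$, which is strictly concave in $\theta$. Indeed, $F_0$ is strictly concave, $\bar m$ is a weighted geometric mean of concave functions, and $\Gamma$ is concave and increasing. So $\theta$ is unique too. The compact set in Claim 1 can be chosen locally uniformly in $\rho$, so the unique maximizer depends continuously on $\rho$.

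Suppose that $\rho<\rho'$ give the same $y$, and hence the same $S$ and $c_Z$. Denote the quantities at $\rho'$ by primes. Since $\mu'>\mu$, we have $\psi'>\psi$ pointwise. Equation (8) can be written as
$$\frac{\theta\psi\,(\theta\psi+\psi)}{1-\psi}=S\,\Pi,$$
so $\theta'\psi'<\theta\psi$, and thus $m'<m$. But
$$c_V=\tfrac12\langle S\,\Pi m-m-\log(1-m)\rangle$$
is increasing in $m$. Then (12) gives $E_\infty'<E_\infty$, contradicting Theorem 3.

So $\rho\mapsto y$ is continuous and injective. Since $y\le\rho$, it tends to $0$ as $\rho\to0$. Since $\Gamma(y)\ge E_\infty\to\log a$, it tends to $\infty$ as $\rho\to\infty$. ∎

By (5), $p$ is strictly increasing in $y$, and $p=1$ exactly when $y=1/a$. This proves the assertions about the pole.

**Claim 7.** *For every LTI controller $K$ and all $\theta,\mu>0$,*
$$e(K)\ge\frac{F_0+\Gamma_1(\rho\bar m)}{1+\theta},\qquad\text{where}\quad \Gamma_1(y)=\frac12\log a+\frac{a-1}{2(a+1)}\log(ay).$$
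*Moreover, $\Gamma_1(y)>\Gamma(y)$ for $y>1/a$.*

*Proof.* Put $x=\rho m|K|^2$. Let Willie declare $\mathcal H_1$ when $\Lambda_n\ge ns$, so that $\alpha\le e^{-ns}$. Here $U=T_n(K)Z$ is Gaussian, and Lemma 1 gives
$$\mathbb Ee^{-U^{\mathsf T}R_nU/2}=\det\big(I+\rho\,T_n(MK)^{\mathsf T}T_n(MK)\big)^{-1/2}=e^{-\frac n2\langle\log(1+x)\rangle+o(n)} .$$
Bound $\beta$ as in (10), and choose $s$ to make the two exponents equal. This yields
$$e(K)\ge\frac{F_0+\frac12\langle\log(1+x)\rangle}{1+\theta}.$$

Lemma 2, applied to $K(z)/z$, gives $\langle\Pi\log x\rangle\ge\log(a^2\rho\bar m)$. Let $x_*=(a-1)^2/(a|1-z|^2)$. Then $1+x_*=|a-z|^2/(a|1-z|^2)$, and hence
$$\frac{x_*}{1+x_*}=\frac{a-1}{a+1}\,\Pi,\qquad \langle\log(1+x_*)\rangle=\langle\Pi\log x_*\rangle=\log a .$$
Since $\log(1+x)$ is convex in $\log x$,
$$\log(1+x)\ge\log(1+x_*)+\frac{x_*}{1+x_*}\log\frac x{x_*}.$$
Averaging gives $\frac12\langle\log(1+x)\rangle\ge\Gamma_1(\rho\bar m)$.

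Finally, $\Gamma_1(1/a)=\Gamma(1/a)$, and for $y>1/a$,
$$y\Gamma'(y)=\frac{a^2-1}{2(1+a^2+a^2y+1/y)}<\frac{a-1}{2(a+1)}=y\Gamma_1'(y).\qquad∎$$

*Proof of Theorem 5.* If $\rho<\rho_c$, then $p<1$. So $K_*$ is analytic near the closed disk, and $K_*(1/a)=1$. It is therefore an $\infty$-stabilizing LTI controller, and Theorem 1 gives $e(K_*)\ge E_\infty$. Its law is $\mathbb P'$ of Section IV-C, with $\ell=n$ and $X_0=0$. The proof of Theorem 2, without the factor $cq_n$, gives $e(K_*)\le E_\infty$. This proves part 1.

If $\rho>\rho_c$, the maximizer has $y>1/a$. Claim 7 then gives
$$\inf_Ke(K)\ge E_\infty+\frac{\Gamma_1(y)-\Gamma(y)}{1+\theta}>E_\infty .$$
For the growth rate, fix $\theta$ and $\mu$ in Claim 7 and divide by $\log\rho$. Let $\rho\to\infty$, and then let $\theta\to0$. This proves part 2.

For part 3, let $\gamma<\infty$. Gaussian variables with bounded $\gamma$-th moments have bounded means and variances. The controller is therefore $\infty$-stabilizing, and Theorem 1 gives exponent at least $E_\infty$. At a maximizer for $E_\gamma$ we have $r<1$, and $F$ is strictly increasing in $r$. Hence
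$$E_\gamma=\frac{F(\theta,\mu,r)}{1+\theta}<\frac{F(\theta,\mu,1)}{1+\theta}\le E_\infty.\qquad∎$$
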